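# Consensus-Based Optimization with Sampling Noise: Slow Motion Beyond the Mean-Field Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** The multi-swarm method of Klamroth, Stiglmayr and Totzeck uses a noise proportional to the square root of the distance to the weighted mean in order to keep its swarms from collapsing. We ask whether, and by which mechanism, it does so. For fixed scalarization weights and componentwise noise below a threshold, we prove that the mean-field swarm collapses exponentially fast, possibly far from every efficient solution. A swarm of $N$ particles behaves differently. The fluctuations of its weighted mean keep it at a width of order $1/\log N$, with an explicit cross-shaped profile. On the time scale $\log N$ the weighted mean follows an explicit ordinary differential equation, which leads it to approximately Pareto critical points. The same law governs an infinite swarm in discrete time, with $N$ replaced by the inverse step size.

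## 1. Introduction

A standard way to treat a multi-objective problem $\min_{x\in\mathbb R^d}(f_1(x),\dots,f_p(x))$ is to minimize weighted sums $f=\sum_i\lambda_if_i$. For positive weights their minimizers are efficient [Ehr05]. The multi-swarm method MSCBO [KST24] assigns each weighted sum to one swarm, which follows Consensus-based Optimization (CBO) [PTTM17] with anisotropic noise [CJLZ21].

A CBO swarm shrinks to a point and then carries no local information on the Pareto front. Inspired by Consensus-based sampling [CHSV22], Algorithm 3 of [KST24] therefore uses a *sampling noise*, whose amplitude is the square root of the distance to the weighted mean. With fixed weights and no penalization the swarms are independent. In continuous time each of them follows

$$
dX^i=-Y^i\,dt+\sigma\operatorname{diag}\big(|Y^i_1|^{1/2},\dots,|Y^i_d|^{1/2}\big)\,dB^i,\qquad i=1,\dots,N, \tag{1}
$$

where

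$$
Y^i=X^i-v,\qquad v=\frac{\sum_iX^iw(X^i)}{\sum_iw(X^i)},\qquad w=e^{-\alpha f},\qquad \alpha,\sigma>0 .
$$

The $B^i$ are independent Brownian motions, and the initial positions are independent with law $\rho_0$.

The convergence theory in [KST24] concerns the linear noise, and we know of no analysis of (1). The goal of this paper is to decide whether the sampling noise prevents collapse and to find out where the swarm goes.

The answer depends on whether the swarm is finite. The mean-field swarm collapses and stops. A finite swarm keeps a width of order $\sigma^2/\log N$, and in the slow time $s=t/\log N$ its weighted mean solves, as $N\to\infty$,

$$
\frac{dx_j}{ds}=F_j(x):=\frac{\sigma^2}{4}\log\frac{\int_0^\infty w(x+ye_j)\,e^{-2y/\sigma^2}dy}{\int_0^\infty w(x-ye_j)\,e^{-2y/\sigma^2}dy},\qquad j=1,\dots,d. \tag{2}
$$

The following heuristic explains the logarithm. If $v$ is frozen, each $|Y^i_j|$ is a Feller diffusion and is absorbed at zero [Fel51]. The fluctuations of $v$ add a variance $\epsilon\approx1/N$, and the stationary density becomes roughly proportional to $e^{-2|y|/\sigma^2}/(|y|+\epsilon)$. All scales between $1/N$ and $1$ then carry comparable mass. A drift of $v$ of size $1/\log N$ tilts this distribution by a factor of order one. Equation (2) gives the drift for which $v$ remains the weighted mean.

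In Section 2 we state the assumptions and prove the collapse of the mean-field swarm. Section 3 contains the main result, Theorem 2. Time discretization is treated in Section 4. We compare with other consensus-based methods in Section 5, before we conclude.

## 2. MSCBO with sampling noise

### 2.1. Setting and assumptions

We write $|\cdot|$ for the $\ell^1$-norm, $y^\pm=\max(\pm y,0)$, $\kappa=2/\sigma^2$ and $\ell=\log N$. Superscripts label particles and subscripts label coordinates. The weighted mean of a law $\rho$ is $v[\rho]=\int xw\,d\rho/\int w\,d\rho$. We make the following assumptions.

**(A1)** $f\in C^2(\mathbb R^d)$, and there is $a>0$ such that for all $j,k$

$$
\alpha|\partial_jf|\le a,\qquad \alpha|\partial_j\partial_kf|\le a^2,\qquad a\sigma^2\le c_d .
$$

The constant $c_d>0$ depends only on $d$ and is fixed after Lemma 1.

**(A2)** The support of $\rho_0$ is compact, has diameter $R$, and contains $v[\rho_0]$ in its interior.

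No convexity is required, and every $\alpha$ is allowed if $\sigma$ is small. Assumption (A2) holds for the uniform distribution on a box.

The coefficients of (1) are continuous and grow at most linearly, so weak solutions exist. A *mean-field solution* is a weak solution $X$ of the one-particle equation (1) with initial law $\rho_0$ in which $v(t)=v[\operatorname{law}X(t)]$ is finite and continuous. Uniqueness is delicate for such Hölder equations [BNP26]. Our statements hold for every solution, and Theorems 2 and 3 do not use well-posedness of the mean-field equation.

**Remark 1.** We read the square root in [KST24] entrywise, in line with the anisotropic noise that it replaces. For $d=1$, which includes both Schaffer test problems in [KST24], this agrees with the Euclidean reading. For $d\ge2$ the Euclidean reading is a different model, which we do not treat. Its formal stationary density $\|y\|_2^{-1}e^{-\kappa\|y\|_2}$ is integrable at the origin.

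The substitution $x\mapsto4ax$ replaces $a$ by $1/4$ and $\sigma^2$ by $4a\sigma^2$, and it preserves the form of (1) and (2). In all lemmas and in the proofs of the theorems we therefore assume

$$
a=\tfrac14,\qquad \sigma^2\le\tfrac1{32d}.
$$

### 2.2. Analysis of the mean-field swarm

The bracket $\langle\cdot\rangle$ denotes the average over the particles, or the expectation for an infinite swarm. We set $\langle\varphi\rangle_w=\langle\varphi\,w(X)\rangle/\langle w(X)\rangle$, so that $\langle Y\rangle_w=0$. Let

$$
h(z)=\prod_j\cosh z_j,\qquad T(z)=\sum_jz_j\tanh z_j .
$$

Then $e^{|z|-d}\le h\le e^{|z|}$ and $T\ge\max(\log h,|z|-d)$. For a reference point $m$ put $Z=X-m$ and

$$
L=\langle|Y|\rangle,\qquad H=\log\langle h(Z)\rangle,\qquad 
\mathcal D=e^{-H}\big\langle h(Z)\big(\tfrac{\sigma^2}2|Y|-T(Z)\big)\big\rangle .
$$

With $q=\nabla w/w$, and with $w$ and its derivatives evaluated at $X$, define

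$$
\bar b_j=\Big\langle\sigma^2|Y_j|q_j-Y_j\,(Y\cdot q)+\tfrac{\sigma^2}2Y_j\sum_k|Y_k|\frac{\partial_k^2w}{w}\Big\rangle_w. \tag{3}
$$

The quantities $\mathcal D$ and $\bar b$ will be the drifts of $H$ and $v$.

**Lemma 1.** *For every law with $\langle h(3Z)\rangle<\infty$ the following hold.*

*(a) $|\log(w(X)/\langle w\rangle)|\le(|Z|+H+d)/4$, $\;|v-m|\le3(H+d)$ and $L\le4(H+d)$.*

*(b) $\mathcal D\le-H/2+\sigma^2L/2\le-H/4+1/16$.*

*(c) If $H\le K$, then, with $C_K$ depending only on $K$ and $d$,*

$$
\langle|Y|e^{|Y|/2}\rangle\le C_K(L+H),\qquad|\bar b|\le C_K(\sigma^2L+H).
$$

*Proof.* (a) We have $|\log(w(X)/w(m))|\le|Z|/4$ and $\langle e^{|Z|}\rangle\le e^{H+d}$. Jensen's inequality gives the first claim and $\langle|Z|\rangle\le H+d$. Since $v-m=\langle Z\rangle_w$, it also gives

$$
e^{|v-m|/4}\le\langle e^{|Z|/4}\rangle_w\le e^{(H+d)/4}\langle e^{|Z|/2}\rangle\le e^{3(H+d)/4}.
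$$

(b) Let $\Theta=\langle hT\rangle$, so that $\Theta\ge\langle h\log h\rangle\ge e^HH$. We have

$$
|z|(h-1)\le(T+d)\,h\min(1,T)\le(1+d)hT,
$$

$$
|v-m|(e^H-1)\le3(H+d)e^H\min(1,H)\le3(1+d)\Theta .
$$

From $|Y|h\le|Y|+(|Z|+|v-m|)(h-1)$ we obtain $\langle|Y|h\rangle\le L+4(1+d)\Theta$. Since $2(1+d)\sigma^2\le1/2$, the first inequality follows. The second follows from (a).

(c) Note that $|z|^2e^{|z|/2}\le C(h(z)-1)$, and therefore $\langle|Z|^2e^{|Z|/2}\rangle\le C_KH$. By (a), $|Y|e^{|Y|/2}$ is at most $C_K|Y|$ if $|Z|\le1$, and at most $C_K|Z|^2e^{|Z|/2}$ otherwise. This proves the first bound. With (a) it yields $\langle|Y|\rangle_w\le C_K(L+H)$. Moreover, $\langle|Y|^2\rangle_w\le4\langle|Z|^2\rangle_w\le C_KH$. Finally, $|\bar b|\le C\langle\sigma^2|Y|+|Y|^2\rangle_w$. ∎

Let $C_*$ be the constant in (c) for $K=1$. We choose $c_d$ so that the normalized noise also satisfies $\sigma^2\le1/(4C_*)$, and we put $C_d=1+4C_*$.

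We use the approximation of $|y|$ due to Yamada and Watanabe [YW71]. Take a continuous even function $\psi''\ge0$ supported in $N^{-1/2}\le|y|\le N^{-1/4}$, bounded by $8/(\ell|y|)$, with integral one on each half-line. With $\psi(0)=\psi'(0)=0$ we obtain

$$
|\psi'|\le1,\qquad|y|-N^{-1/4}\le\psi\le y\psi'\le|y|,\qquad\psi''\le\frac{16}{\ell\,(|y|+N^{-1/2})}. \tag{4}
$$

**Theorem 1 (Collapse in the mean-field limit).** *Let (A1) and (A2) hold. Every mean-field solution satisfies*

$$
\mathbb E|X(t)-v(t)|+|\dot v(t)|\le Ce^{-t/4},
$$

*so its law converges to a Dirac measure. If $aR\le1/8$, then $|v(t)-v(0)|\le C_dR$ for all $t$.*

*Proof.* Define $m$ by $\dot m=v-m$ and $m(0)=v(0)$. Then $|Z(0)|\le R$ and

$$
dZ_j=-Z_j\,dt+\sigma|Y_j|^{1/2}dB_j .
$$

The drift of $h(3Z)$ is

$$
h(3Z)\big(\tfrac92\sigma^2|Y|-T(3Z)\big)\le h(3Z)\big(d+|v-m|-2|Z|\big), \tag{5}
$$

which is bounded above while $|v-m|$ is bounded. By localization, $\langle h(3Z)\rangle$ is locally bounded in time. We may therefore take expectations in Itô's formula. Applied to $h(Z)$ it gives $\dot H=\mathcal D$. Applied to $Xw(X)$ and $w(X)$, together with $\langle Y\rangle_w=0$, it gives $\dot v=\bar b$.

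By Lemma 1(b), $H(t)\le Re^{-t/4}+1/4$. Hence $H\le3/4$ after the time $t_1=\max(0,4\log2R)$. By (4), the drift of $\tilde L=\sum_j\langle\psi(Y_j)\rangle$ is at most $-\tilde L+|\bar b|+C/\ell$. Here $N$ is only a parameter of $\psi$. For $t\ge t_1$, Lemma 1 shows that $\Phi=\tilde L+4C_*H$ has drift at most

$$
-(1-3C_*\sigma^2)\tilde L-C_*H+C/\ell\le-\Phi/4+C/\ell. \tag{6}
$$

We apply Gronwall's lemma and let $N\to\infty$. Since $|\bar b|\le(L+4C_*H)/4$ for $t\ge t_1$, the first claim follows. If $R\le1/2$, then $t_1=0$ and $\Phi(0)\le C_dR$, which gives the second. ∎

## 3. MSCBO with finite swarms

### 3.1. A priori estimates

We return to (1) and define $m$ as in the last proof. Let $\omega_i=w(X^i)/\sum_nw(X^n)$. Differentiating the weighted mean gives

$$
D^i_{jk}:=\frac{\partial v_j}{\partial X^i_k}=\omega_i(\delta_{jk}+Y^i_jq_k),\qquad
\frac{\partial^2v_j}{\partial(X^i_k)^2}=\omega_i\Big(2\delta_{jk}q_k+Y^i_j\frac{\partial_k^2w}{w}\Big)-2\omega_iq_kD^i_{jk}.
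$$

Thus $dv=b\,dt+dM$, where $M$ is a local martingale with $d[M_j]=\sigma^2\epsilon_j\,dt$ and

$$
b_j=\bar b_j-\sigma^2\sum_{i,k}\omega_i|Y^i_k|q_k(X^i)D^i_{jk},\qquad\epsilon_j=\sum_{i,k}|Y^i_k|(D^i_{jk})^2 .
$$

Moreover, $d[Y^i_j]=\sigma^2A^i_j\,dt$ with

$$
A^i_j=(1-2D^i_{jj})|Y^i_j|+\epsilon_j\ge0. \tag{7}
$$

For a test function $\phi$ we define a remainder $M^\phi$ by $M^\phi(0)=0$ and

$$
d\langle\phi(Y)\rangle=\Big\langle-(Y+b)\cdot\nabla\phi+\frac1\kappa\sum_jA_j\partial_j^2\phi\Big\rangle dt+dM^\phi. \tag{8}
$$

By (A2) we can fix $\eta\in(0,1]$ such that the ball of radius $2\eta$ around $v[\rho_0]$ lies in the support of $\rho_0$. Let

$$
g(y)=\big((y-\eta)^+(2\eta-y)^+\big)^3,\qquad\Psi_r(y)=\int_0^y\log(1+N^rs)\,ds\quad(y\ge0).
$$

We need two families of test functions:

- (T1) $y_j$, $\ g(y_j)$, $\ \psi(y_j)$, $\ \psi(y_j)\psi(y_k)$ for $j\ne k$, and $(y_j^\pm)^n$ for integers $n\ge2$;
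- (T2) $\phi_r(y)=\Psi_r(y_j^\pm)$ for $0<r<2$.

Some of these are $C^1$ functions of one coordinate whose second derivative jumps at zero. Itô's formula remains valid by the Itô–Tanaka and occupation formulas. At zero we use the mean of the one-sided second derivatives.

**Lemma 2.** *Let $S>0$. There are events $\Omega_N$ with $\mathbb P(\Omega_N)\to1$ on which the following hold for $0\le t\le S\ell$, with constants independent of $N$.*

*(i) $|b-\bar b|\le CN^{-1/2}$ and $|M|\le N^{-1/3}$. Each function in (T1) satisfies $|M^\phi|\le N^{-1/3}$ once $N$ is large enough, and $\int_0^2\sup_t|M^{\phi_r}|\,dr\le N^{-1/3}$.*

*(ii) For $1/N\le\gamma\le1$ and $n\ge0$,*

$$
\Big\langle\frac{\big|A_j-|Y_j|\big|}{|Y_j|+\gamma}\,(1+|Y|)^n\Big\rangle\le C(n)\,(N\gamma)^{-1/2}.
$$

*(iii) $\langle|Y|e^{|Y|/2}\rangle+|b|\le C(e^{-t/4}+\ell^{-1})$, and $\langle|Y_j||Y_k|\rangle\le C(e^{-t/2}+\ell^{-2})$ for $j\ne k$.*

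*(iv) If $R\le1/2$, then $|v(t)-v(0)|\le C_dR+C(1+t)/\ell$.*

*Proof.* We stop the system at time $S\ell$ or when $H$ reaches $K=R+1$. Until then, $|v-m|$ and each average $\langle(1+|Y|)^ne^{|Z|/2}\rangle$ are bounded. Since $e^{|Z^i|}\le Ne^{K+d}$, Lemma 1(a) gives $|Y^i|\le C\ell$ and $\omega_i\le Ce^{|Z^i|/4}/N\le CN^{-3/4}$. For large $N$ it follows that

$$
|D^i_{jk}|\le N^{-1/2},\qquad\epsilon_j\le C/N,\qquad|b-\bar b|\le CN^{-1/2}. \tag{9}
$$

With (7) this gives (ii) for the stopped system.

Each test function satisfies $|\nabla\phi|\le C\ell(1+|y|)^n$ for some $n$, uniformly in $r$ for (T2). The martingale part of $\langle\phi(Y)\rangle$ has differential

$$
\frac\sigma N\sum_{i,j}\partial_j\phi(Y^i)|Y^i_j|^{1/2}dB^i_j-\langle\nabla\phi\rangle\cdot dM,
$$

so its quadratic variation is at most $C\ell^3/N$. The only other contribution to $M^\phi$ comes from the mixed derivative of $\psi(y_j)\psi(y_k)$. It is $O(\ell^2N^{-1/2})$, because (9) gives $|d[Y^i_j,Y^i_k]|\le C\ell N^{-1/2}dt$ for $j\ne k$.

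Next, $dH\le\mathcal D\,dt+dM^H$ with a martingale $M^H$ satisfying $d[M^H]\le CN^{-1}\langle h(3Z)\rangle dt$. By (5), the stopped system satisfies $\mathbb E\langle h(3Z)\rangle\le C(1+t)$. Hence $\mathbb E[M^H]\le C\ell^2/N$.

By Doob's inequality, each of $M$, $M^H$, $M^\phi$ has expected supremum $O(\ell^2N^{-1/2})$. Markov's inequality and a diagonal choice over the countable family (T1) produce events $\Omega_N$ on which (i) and $|M^H|\le N^{-1/3}$ hold for the stopped system.

The rest of the argument is deterministic. In a linear differential inequality with negative rate, a remainder bounded by $\delta$ changes the Gronwall bound by at most $2\delta$. Lemma 1(b) therefore gives

$$
H(t)\le Re^{-t/4}+\tfrac14+2N^{-1/3}<K .
$$

So the system is not stopped before $S\ell$, and $H\le1$ for $t\ge t_1$.

By (4) and (ii) with $\gamma=N^{-1/2}$, we have $\langle A_j\psi''(Y_j)\rangle\le C/\ell$. Hence (6) holds again, and $\Phi(t)\le\Phi(t_1)e^{-(t-t_1)/4}+C/\ell$ for $t\ge t_1$. With Lemma 1(c), this proves (iv) and the first part of (iii).

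Finally, by (4) and (ii), the drift of $P=\langle\psi(Y_j)\psi(Y_k)\rangle$ is at most

$$
-2P+C(|b|+\ell^{-1})L+CN^{-1/4}\le-2P+C(e^{-t/2}+\ell^{-2}).
$$

Since $\langle|Y_j||Y_k|\rangle\le P+N^{-1/4}L$, the second part of (iii) follows. ∎

### 3.2. The profile of the swarm

Let $\mathcal B(s)=s/(e^s-1)=1/\int_0^1e^{su}du$. This function is positive and decreasing, and $\mathcal B(-s)=\mathcal B(s)+s$. In particular it is $1$-Lipschitz. With $F$ from (2) we put

$$
\theta_j(x)=\kappa F_j(x),\qquad J_j^\pm(x)=\frac{\mathcal B(\pm2\theta_j(x))}{2\kappa}.
$$

The next lemma is deterministic. Its hypothesis (10) expresses that particles are not trapped at distances much smaller than $1/N$.

**Lemma 3.** *Along a sequence $N\to\infty$, consider paths satisfying (8) and Lemma 2(i)–(iii), and times $t_N\in[5\log\ell,S\ell]$ with $v(t_N)\to x$. Assume that for all $j$, all $r\in(1,2)$ and all $t_0>0$,*

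$$
\int_{t_N-t_0}^{t_N}\Big(1-\Big\langle\frac{A_j}{|Y_j|+N^{-r}}\Big\rangle\Big)^+dt\to0. \tag{10}
$$

*Then $\ell\,b(t_N)\to F(x)$. For bounded continuous $\varphi$ and $0<r<1$,*

$$
\ell\langle Y_j^\pm\varphi(Y)\rangle(t_N)\to J_j^\pm(x)\int_0^\infty\varphi(\pm ye_j)\,\kappa e^{-\kappa y}dy, \tag{11}
$$

$$
\int_{t_N-1}^{t_N}\langle\mathbf 1_{|Y_j|\le N^{-r}}\rangle\,dt\to\frac{\sinh((1-r)\theta_j(x))}{\sinh\theta_j(x)}. \tag{12}
$$

*The last quotient is $1-r$ if $\theta_j(x)=0$.*

*Proof.* Fix $j$ and shift time so that $t_N=0$. Since we identify all limits, we may pass to subsequences freely.

*Step 1: Compactness.* Define measures on $\mathbb R^d$ by $\mu^\pm_{N,t}(\varphi)=\ell\langle Y_j^\pm\varphi(Y)\rangle(t)$. On every compact subset of $(-\infty,0]$, the unshifted time eventually exceeds $4\log\ell$. There Lemma 2 gives $v(t)\to x$ and

$$
\mu^\pm_{N,t}(e^{|y|/2})\le C,\qquad\mu^\pm_{N,t}(|y_k|)\le C/\ell\quad(k\ne j),\qquad\ell|b|\le C, \tag{13}
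$$

with $C$ independent of the compact set.

Multiply (8) by $\ell$. For $y_j$, $\psi(y_j)$ and $(y_j^\pm)^{n+1}$ with $n\ge1$, the drifts are bounded and the remainders tend to zero. Moreover, $2y^\pm=\psi(y)\pm y+O(N^{-1/4})$. By the Arzelà–Ascoli theorem, we may assume that for every $n\ge0$ the moments $\ell\langle(Y_j^\pm)^{n+1}\rangle$ converge locally uniformly to bounded Lipschitz functions $Q_n^\pm$ on $(-\infty,0]$.

By (13), for each $t$ the measures $\mu^\pm_{N,t}$ are tight, and every limit point is carried by $\{\pm ye_j:y\ge0\}$. A limit point has an exponential moment and is therefore determined by its moments $Q_n^\pm(t)$. Hence $\mu^\pm_{N,t}$ converges for every $t$. We regard the limit $\mu_t^\pm$ as a measure in $y\ge0$.

By (13), the convergence extends to continuous integrands that converge locally uniformly and are uniformly $O(e^{|y|/3})$. Each term in (3) has a factor $Y_j$ or $|Y_j|$, and $\langle w(v+Y)\rangle/w(v)\to1$. Consequently $\ell b_j(t)$ converges boundedly, for every $t$, to a number $\beta(t)$ determined by $(\mu_t^+,\mu_t^-)$. In the same way, $\langle Y_j\rangle_w=0$ becomes

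$$
\mu_t^+(w_+)=\mu_t^-(w_-),\qquad w_\pm(y):=w(x\pm ye_j)/w(x). \tag{14}
$$

Define bounded functions $I^\pm=\dot Q_0^\pm+Q_0^\pm$. We pass to the limit in (8) for $y_j$ and $(y_j^\pm)^{n+1}$, using $b\to0$ and Lemma 2(ii) with $\gamma=1$. This gives, almost everywhere,

$$
I^--I^+=\beta,\qquad\dot Q_n^\pm=-(n+1)Q_n^\pm+\frac{n(n+1)}\kappa Q_{n-1}^\pm\quad(n\ge1). \tag{15}
$$

*Step 2: The scales between $1/N$ and $1$.* For $0<r<2$ let

$$
u_N^\pm(r,t)=\Big\langle\frac{Y_j^\pm}{|Y_j|+N^{-r}}\Big\rangle,\qquad U_N^\pm(r,t)=\int_0^ru_N^\pm(s,t)\,ds .
$$

We may assume that $u_N^\pm\to u^\pm$ weakly-$*$ in $L^\infty$. Then $u^++u^-\le1$, and $U_N^\pm$ converges weakly-$*$ to $U^\pm=\int_0^ru^\pm ds$.

For $y\ge0$ we have

$$
\Psi_r'(y)=r\ell+\log(y+N^{-r})=\log(1+y)+\ell\int_0^r\frac{y}{y+N^{-s}}\,ds
$$

and $|\Psi_r-y\Psi_r'|\le y$. By the first expression, both $\Psi_r$ and $y\Psi_r'$ equal $r\ell y+O(\sqrt y+y^2)$. Their averages at $Y_j^\pm$ thus converge to $rQ_0^\pm$. By the second expression,

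$$
b_j\langle\Psi_r'(Y_j^\pm)\rangle=\ell b_jU_N^\pm+o(1).
$$

This converges weakly to $\beta U^\pm$, since $\ell b_j$ converges pointwise and boundedly.

It remains to consider the term $\langle A_j\partial_j^2\phi_r\rangle$ in (8). For $r<1$ it equals $u_N^\pm+O(N^{-(1-r)/2})$ by Lemma 2(ii). For $r>1$, its sum over the two signs is the average appearing in (10). We pass to the limit in (8) in the sense of distributions in $(r,t)$ and obtain, almost everywhere,

$$
\kappa(rI^\pm\pm\beta U^\pm)=u^\pm\qquad(0<r<1), \tag{16}
$$

$$
\Lambda(r,t):=\kappa\big(r(I^++I^-)+\beta(U^+-U^-)\big)\ge1\qquad(1<r<2).
$$

For almost every $t$, the function $\Lambda(\cdot,t)$ is continuous, and by (16) it equals $u^++u^-\le1$ on $(0,1)$. Hence $\Lambda(1,t)=1$.

Equation (16) is a linear differential equation for $U^\pm$ with $U^\pm(0,t)=0$. With $\theta=\kappa\beta(t)$ it gives

$$
u^\pm(r,t)=\kappa I^\pm\int_0^re^{\pm\theta s}ds\qquad(0<r<1). \tag{17}
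$$

Since $\kappa I^-=\kappa I^++\theta$, the condition $\Lambda(1,t)=1$ reads $2\kappa I^+\sinh(\theta)/\theta=e^{-\theta}$. We conclude that

$$
I^\pm(t)=\frac{\mathcal B(\pm2\kappa\beta(t))}{2\kappa}\quad\text{for almost every }t. \tag{18}
$$

*Step 3: The scale of order one.* Let $\Xi$ be a random variable with density $ye^{-y}$ on $(0,\infty)$, and let $\Gamma_s$ be the law of $(1-e^{-s})\Xi/\kappa$. This is the classical size-biased entrance law of Feller's diffusion. The $n$-th moment of $e^{-s}\Gamma_s$ is

$$
(n+1)!\,\kappa^{-n}e^{-s}(1-e^{-s})^n .
$$

For $n\ge1$ these functions vanish at $s=0$ and satisfy the recursion in (15). Hence the moments of the right-hand side of

$$
\mu_t^\pm=\int_0^\infty I^\pm(t-s)\,e^{-s}\,\Gamma_s\,ds \tag{19}
$$

solve this recursion and $\dot Q_0^\pm=-Q_0^\pm+I^\pm$. By induction on $n$, solutions that are bounded on $(-\infty,0]$ are unique. Both sides of (19) have exponential moments, so (19) holds for every $t\le0$.

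*Step 4: The drift is constant.* Let $\chi_\pm(s)=\Gamma_s(w_\pm)$. Then $\chi_\pm(0)=1$. Since $|w_\pm'|\le\frac14e^{y/4}$ and $\kappa\ge64$,

$$
|\chi_\pm'|\le\frac1{4\kappa}\mathbb E\big[\Xi e^{\Xi/(4\kappa)}\big]\le\frac14 .
$$

We insert (19) into (14) and apply $\frac d{dt}+1$. With (15) this yields, almost everywhere,

$$
\beta(t)=\int_0^\infty e^{-s}\big[I^+(t-s)\chi_+'(s)-I^-(t-s)\chi_-'(s)\big]ds .
$$

Let $\operatorname{osc}$ denote the essential oscillation on $(-\infty,0]$. By (18), $\operatorname{osc}I^\pm\le\operatorname{osc}\beta<\infty$. The last identity therefore gives $\operatorname{osc}\beta\le\frac12\operatorname{osc}\beta$. Thus $\beta$ and $I^\pm$ are almost everywhere constant.

By (19), $\mu_t^\pm$ has moments $I^\pm n!\,\kappa^{-n}$. Hence $\mu_t^\pm=I^\pm\kappa e^{-\kappa y}dy$ for every $t\le0$, and $\beta$ is constant everywhere, including at $t=0$. By (18), $I^-/I^+=e^{2\kappa\beta}$, so (14) says precisely that $\beta=F_j(x)$. This proves the first claim and (11).

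Finally, (17) and (18) give $1-u^+-u^-=\sinh((1-r)\theta)/\sinh\theta$. For $r'<r<r''$ we have, uniformly in $y$,

$$
\frac{|y|}{|y|+N^{-r'}}-o(1)\le\mathbf 1_{|y|>N^{-r}}\le\frac{|y|}{|y|+N^{-r''}}+o(1).
$$

We average over $r'$ and $r''$ in small intervals, let $N\to\infty$, and let the intervals approach $r$. This proves (12), also with $N^{-r}$ replaced by any constant multiple of it. ∎

### 3.3. Slow motion of the weighted mean

**Theorem 2.** *Let (A1) and (A2) hold, let $S>0$ and put $t_*=5\log\log N$. For any weak solutions of (1), the following limits hold in probability as $N\to\infty$, uniformly for $t\in[t_*,S\log N]$.*

*(a) (Motion.) If $x(\cdot)$ solves (2) with $x(0)=v(t_*)$, then*

$$
\Big|v(t)-x\Big(\frac{t-t_*}{\log N}\Big)\Big|\to0 .
$$

*(b) (Profile and width.) For every bounded continuous $\varphi$,*

$$
\log N\,\langle Y_j^\pm\varphi(Y)\rangle-J_j^\pm(v)\int_0^\infty\varphi(\pm ye_j)\,\kappa e^{-\kappa y}dy\to0 .
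$$

*In particular, with $\theta\coth\theta=1$ at $\theta=0$,*

$$
\langle|X_j-v_j|\rangle=\frac{\sigma^2}{2\log N}\big(\theta_j(v)\coth\theta_j(v)+o(1)\big).
$$

*(c) (Distribution of scales.) For $0<r<1$,*

$$
\int_{t-1}^t\langle\mathbf 1_{|Y_j|\le N^{-r}}\rangle\,ds-\frac{\sinh((1-r)\theta_j(v(t)))}{\sinh\theta_j(v(t))}\to0 .
$$

*Proof.* We work on $\Omega_N$, where $v$ stays in a bounded set by Lemma 2. To verify (10) we bound $G_j=\langle g(Y_j)\rangle$ from below. The use of a bump function for a lower mass bound follows [FKR24].

On the support of $g$ we have $\eta\le Y_j\le2$, and so $1+Y_jq_j\ge1/2$. Lemma 1(a) and the Cauchy–Schwarz inequality give

$$
\epsilon_j\ge\frac cN\big\langle g(Y_j)e^{-|Z|/2}\big\rangle\ge\frac{c'}NG_j^2 .
$$

Suppose that $G_j\ge\ell^{-\nu}$ for a fixed $\nu$, and let $r>1$. For large $N$, (7) and (9) then give

$$
A^i_j\ge(1-2N^{-1/2})(|Y^i_j|+N^{-r}).
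$$

Thus (10) holds whenever $\min_jG_j\ge\ell^{-\nu}$ on $[0,t_N]$.

By the choice of $\eta$ and the law of large numbers, we may assume $G_j(0)\ge c>0$ on $\Omega_N$. On the support of $g$ we have $\eta/2\le A^i_j\le3\eta$ for large $N$, and $b$ is bounded. Near the two end points of the support, $g''/|g'|\to+\infty$. Away from them, $g$ is bounded below. It follows that

$$
-(Y_j+b_j)g'+A_jg''/\kappa\ge-Cg,
$$

and (8) yields $G_j(t)\ge ce^{-Ct}-2N^{-1/3}$. Hence there is $\nu\ge2$ such that $\min_jG_j>\ell^{-\nu}$ on $[0,t_*]$ for large $N$.

We claim that, for large $N$, this bound persists up to time $S\ell$ on $\Omega_N$. Otherwise there is a sequence of paths with first times $t_N\in(t_*,S\ell]$ at which $\min_jG_j=\ell^{-\nu}$. Along a subsequence, $v(t_N)$ converges and Lemma 3 applies. By (11) with $\varphi(y)=g(y_j)/y_j$, every $\ell G_j(t_N)$ has a positive limit. This contradicts $\ell^{1-\nu}\to0$.

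Therefore Lemma 3 applies to every sequence of paths in $\Omega_N$ and every sequence of times in $[t_*,S\ell]$, after extracting a subsequence along which $v(t_N)$ converges. This proves (b) and (c). The formula for the width follows from $\mathcal B(2\theta)+\mathcal B(-2\theta)=2\theta\coth\theta$.

The same argument shows that $\ell b(t)-F(v(t))\to0$ uniformly. With Lemma 2(i),

$$
v(t)=v(t_*)+\frac1\ell\int_{t_*}^tF(v(s))\,ds+o(1).
$$

The field $F$ is Lipschitz because $\log w$ is Lipschitz, so Gronwall's lemma gives (a). ∎

By (b), the particles at a distance of order $\sigma^2$ from $v$ make up a fraction of order $1/\log N$, and they concentrate on the coordinate axes through $v$. By (c), when the swarm is at rest, the exponent $-\log|Y_j|/\log N$ is asymptotically uniform on $[0,1]$ on time average.

The slow motion performs the optimization that the mean-field swarm leaves undone. Let $c_f>0$ bound all $|\partial_j^2f|$, and let

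$$
\mathcal C=\{x:\|\nabla f(x)\|_2\le7\sqrt d\,c_f\sigma^2\}.
$$

Since $\nabla f=\sum_i\lambda_i\nabla f_i$, the points of $\mathcal C$ are approximately Pareto critical.

**Corollary 1.** *Let (A1) and (A2) hold, and let $f$ be bounded below. There is $S>0$ such that, with probability tending to one, $v$ reaches $\mathcal C$ before time $S\log N$.*

*Assume in addition that $aR\le1/8$ and $\operatorname{dist}(v[\rho_0],\mathcal C)>C_dR$. Then there is $c>0$ such that the entrance time exceeds $c\log N$ with probability tending to one, whereas the weighted mean of a mean-field solution never reaches $\mathcal C$.*

*Proof.* We apply the mean value theorem to

$$
s\mapsto\log\int_0^\infty w(x+ye_j)^s\,w(x-ye_j)^{1-s}e^{-\kappa y}dy
$$

and obtain

$$
F_j(x)=-\frac{\alpha\sigma^2}4\int_0^\infty\big[f(x+ye_j)-f(x-ye_j)\big]\pi(y)\,dy .
$$

Here $\pi$ is a probability density with $-3\kappa/2\le(\log\pi)'\le-\kappa/2$. By comparison with exponential laws, its mean lies in $[\sigma^2/3,\sigma^2]$ and its second moment is at most $2\sigma^4$. The bracket differs from $2y\,\partial_jf(x)$ by at most $c_fy^2$. Hence $F_j=-\alpha\sigma^4\gamma_j(\partial_jf+\delta_j)$ with $\gamma_j\in[\frac16,\frac12]$ and $|\delta_j|\le3c_f\sigma^2$. This implies

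$$
\nabla f\cdot F\le-\frac{\alpha\sigma^4}{12}\big(\|\nabla f\|_2^2-27dc_f^2\sigma^4\big).
$$

Solutions of (2) that start in a bounded set therefore reach $\{\|\nabla f\|_2\le6\sqrt d\,c_f\sigma^2\}$ in uniformly bounded time. By Lemma 2 with $S=1$, $v(t_*)$ lies in a fixed bounded set with probability tending to one. The first claim follows from Theorem 2(a). The remaining claims follow from Lemma 2(iv), the convergence $v(0)\to v[\rho_0]$, and Theorem 1. ∎

## 4. Discretization

The algorithm in [KST24] is the Euler–Maruyama scheme with a step size $\tau$. To isolate the effect of the time step, we consider the scheme for an infinite swarm. A hat denotes evaluation at the last grid point. The interpolated scheme is

$$
dX_j=-\hat Y_j\,dt+\sigma|\hat Y_j|^{1/2}dB_j,\qquad Y=X-v,\qquad v(t)=v[\operatorname{law}X(t)]. \tag{20}
$$

Now $v$ is deterministic, but a particle can jump across it within one step. This different mechanism leads to the same law.

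**Theorem 3.** *Let (A1) and (A2) hold, and let $\rho_0$ have a bounded density. As $\tau\to0$, statements (a)–(c) of Theorem 2 hold for (20), with $N=1/\tau$ and with $\langle\cdot\rangle$ the expectation.*

*Proof.* We put $b=\dot v$, $M=0$ and $A_j=|\hat Y_j|$, and verify the hypotheses of Lemma 3.

*The estimates of Lemma 2.* Define $m$ by $\dot m=\hat v-\hat m$ and $m(0)=v(0)$. At time $s\le\tau\le1/2$ after a grid point,

$$
\mathbb E[h(3Z)\mid\hat X]=h\big(3(1-s)\hat Z\big)\,e^{9\sigma^2s|\hat Y|/2}\le h(3\hat Z)\,e^{s(2d+|\hat v-\hat m|-2|\hat Z|)}.
$$

Here we used the convexity of $\log h$ and $T(z)\ge|z|-d$. By induction over the steps, the scheme is well defined and $H$ is continuous.

We work up to time $S\ell$ and as long as $H\le R+1$. Then the last bound is at most $h(3\hat Z)+Cs$, so $\langle h(3Z)\rangle\le C(1+t)$. Itô's formula and Lemma 1(a) give

$$
|b|\le C\langle|\hat Y|(1+|Y|)e^{|Z|/4}\rangle\le C .
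$$

Let $\xi$ be the Brownian increment since the last grid point, normalized to be standard Gaussian. Then $\Delta=Y-\hat Y$ satisfies

$$
|\Delta_j|\le\tau(|\hat Y_j|+C)+(\tau|\hat Y_j|)^{1/2}|\xi_j| .
$$

We insert $|\hat Y_j|\le|Y_j|+|\Delta_j|$ and use Young's inequality to obtain

$$
|\Delta_j|\le C(1+\xi_j^2)\sqrt{\tau/\gamma}\,(|Y_j|+\gamma)\qquad(\tau\le\gamma\le1).
$$

The Cauchy–Schwarz inequality now gives Lemma 2(ii).

Next take $\gamma=1$ and note that $|Z-\hat Z|\le|\Delta|+C\tau$. Removing the hats in the drifts given by Itô's formula yields, again by Cauchy–Schwarz,

$$
b=\bar b+O(\sqrt\tau),\qquad\dot H=\mathcal D+O(\ell\sqrt\tau),\qquad M^\phi=\int_0^t\langle\Delta\cdot\nabla\phi\rangle\,ds=O(\ell^2\sqrt\tau).
$$

The last bound is uniform in $r$ for (T2). This proves Lemma 2(i). These are the only estimates used in the deterministic part of the proof of Lemma 2. That part shows that $H<R+1$ up to time $S\ell$ and proves (iii).

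*Condition (10).* Let $\zeta=\hat Y_j/\tau$. At time $s\tau$ after a grid point, $0<s\le1$, we have

$$
Y_j/\tau=(1-s\tau)\zeta+\varrho+\sigma\sqrt{s|\zeta|}\,\xi_j, \tag{21}
$$

where $\varrho$ is deterministic, $|\varrho|\le C$, and $\xi_j$ is independent of $\zeta$.

Let $z_n=\langle|\zeta|^{-1/2}\rangle$ at the $n$-th grid point. Since $\sup_{c\in\mathbb R}\mathbb E|c+\xi_j|^{-1/2}<\infty$, (21) with $s=1$ and Jensen's inequality give $z_{n+1}\le C\sqrt{z_n}$. The assumptions on $\rho_0$ give $z_0\le C$. Hence $z_n\le C$, and $\mathbb P(|\zeta|<\delta)\le C\sqrt\delta$ for every $\delta\in(0,1)$.

Fix $r\in(1,2)$ and consider the conditional expectation, given $\zeta$, of

$$
\frac{A_j}{|Y_j|+\tau^r}=\frac{|\zeta|}{|Y_j/\tau|+\tau^{r-1}} .
$$

If $|\zeta|>1/\delta$, it is at least $1-C\sqrt\delta$ by Jensen's inequality. If $\delta\le|\zeta|\le1/\delta$ and $s\ge\delta$, the conditional density of $Y_j/\tau$ on $[-1,1]$ is bounded below independently of $\tau$. The conditional expectation is then at least $c(\delta)(r-1)\ell$, which exceeds one for small $\tau$.

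The times with $s<\delta$ make up a fraction $\delta$ of each step. The upper limit of the integral in (10) is therefore at most $Ct_0\sqrt\delta$. Letting $\delta\to0$ proves (10) for every sequence $t_N$. We conclude from Lemma 3 as in the proof of Theorem 2. ∎

## 5. Comparison to other consensus-based methods

Other remedies for collapse are already visible in the mean-field equation. Consensus-based sampling has nondegenerate Gaussian steady states for Gaussian targets [CHSV22], and its mean-field dynamics does not collapse in finite time [GHV23]. CBO with additive noise converges over an infinite time horizon to a neighbourhood of the global minimizer [BDP25, FHKM26]. In these two works, the results for particles are transferred from the mean-field limit. For the sampling noise, Corollary 1 shows that such a transfer gives the wrong prediction.

For CBO with linear noise, propagation of chaos holds uniformly in time and at a polynomial rate under suitable conditions [GHKV25, BEZ25]. This fails for (1). At time $t_*$, every mean-field solution is within $C(\log N)^{-5/4}$ of a Dirac measure in the $1$-Wasserstein distance. The distance of the empirical measure from every Dirac measure is at least $\min_\pm\langle Y_1^\pm\rangle$, which exceeds $c/\log N$ with probability tending to one. So not even an error bound $Ce^{Ct}N^{-\gamma}$ with $\gamma>0$ is possible.

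For a $1/2$-Hölder diffusion coefficient that does not depend on the law, Bao and Huang [BH19] obtain polynomial rates in $N$ on bounded time intervals. Logarithmic upper bounds for the time discretization error are known from [GR11, BH19]. Theorem 3 shows that, for the present dynamics, errors of logarithmic size accumulate to an explicit motion of order one.

Finally, Riedl et al. [RKGF23] interpret CBO as a stochastic relaxation of gradient descent. Equation (2) is a descent law of a different origin, since it is absent from the mean-field dynamics.

## 6. Conclusion and outlook

Under (A1) and (A2), the componentwise sampling noise does not prevent the collapse of an infinite swarm in continuous time. Either a finite swarm size or a positive step size keeps the swarm spread out and moving on the logarithmic time scale, and both lead to the same explicit law. A larger swarm, or a smaller step, makes this motion slower.

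We have not optimized $c_d$, and we do not claim that (A1) covers the experiments in [KST24], where $\alpha\sigma^2=1$. It remains open whether the stationary profile of Lemma 3 is stable for large $a\sigma^2$. The joint limit in $N$ and $\tau$, and the coupling of swarms through adaptive weights and penalization, are also left for future work.

## References

[BDP25] P. Bianchi, R.-A. Dragomir, V. Priser. Consensus-based optimization beyond finite-time analysis. arXiv:2509.12907.

[BEZ25] E. Bayraktar, I. Ekren, H. Zhou. Uniform-in-time weak propagation of chaos for consensus-based optimization. arXiv:2502.00582.

[BH19] J. Bao, X. Huang. Approximations of McKean–Vlasov SDEs with irregular coefficients. arXiv:1905.08522.

[BNP26] M. Bergerhausen, P. Nikolaev, D. J. Prömel. Non-uniqueness for McKean–Vlasov SDEs with Hölder diffusion coefficients. arXiv:2610.15017.

[CHSV22] J. A. Carrillo, F. Hoffmann, A. M. Stuart, U. Vaes. Consensus-based sampling. *Stud. Appl. Math.* 148 (2022), 1069–1140.

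[CJLZ21] J. A. Carrillo, S. Jin, L. Li, Y. Zhu. A consensus-based global optimization method for high dimensional machine learning problems. *ESAIM Control Optim. Calc. Var.* 27 (2021), S5.

[Ehr05] M. Ehrgott. *Multicriteria Optimization*. Second edition, Springer, 2005.

[Fel51] W. Feller. Two singular diffusion problems. *Ann. of Math.* 54 (1951), 173–182.

[FHKM26] M. Fornasier, H. Huang, J. Klemenc, G. Malaspina. From consensus-based optimization to evolution strategies: proof of global convergence. arXiv:2602.11677.

[FKR24] M. Fornasier, T. Klock, K. Riedl. Consensus-based optimization methods converge globally. *SIAM J. Optim.* 34 (2024), 2973–3004.

[GHKV25] N. Gerber, F. Hoffmann, D. Kim, U. Vaes. Uniform-in-time propagation of chaos for consensus-based optimization. arXiv:2505.08669.

[GHV23] N. J. Gerber, F. Hoffmann, U. Vaes. Mean-field limits for consensus-based optimization and sampling. arXiv:2312.07373.

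[GR11] I. Gyöngy, M. Rásonyi. A note on Euler approximations for SDEs with Hölder continuous diffusion coefficients. *Stochastic Process. Appl.* 121 (2011), 2189–2200.

[KST24] K. Klamroth, M. Stiglmayr, C. Totzeck. Consensus-based optimization for multi-objective problems: a multi-swarm approach. *J. Global Optim.* 89 (2024), 745–776. We refer to the preprint arXiv:2211.15737.

[PTTM17] R. Pinnau, C. Totzeck, O. Tse, S. Martin. A consensus-based model for global optimization and its mean-field limit. *Math. Models Methods Appl. Sci.* 27 (2017), 183–204.

[RKGF23] K. Riedl, T. Klock, C. Geldhauser, M. Fornasier. Gradient is all you need? arXiv:2306.09778.

[YW71] T. Yamada, S. Watanabe. On the uniqueness of solutions of stochastic differential equations. *J. Math. Kyoto Univ.* 11 (1971), 155–167.
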